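# The Price of the Differentially Oblivious Shuffle in Privacy Amplification, With and Without Public Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A differentially oblivious (DO) shuffler permutes the clients' messages but may leak a differentially private amount of information about who sent what. Zhou and Shi proved that when such a shuffler is applied to the reports of an $\epsilon_0$-locally differentially private (LDP) randomizer, it suffices to add its parameters $(\epsilon_1,\delta_1)$ to the guarantee of a perfect shuffle. The added $\epsilon_1$ does not shrink with the number of clients, so it dominates in large populations. We ask how much of it is necessary.

For $c$ honest clients and $\delta\le 1/2$, let $\eta=\sqrt{5(e^{\epsilon_0}+1)\ln(1/\delta)/c}$ and assume $\eta\le1$. We prove that the same protocol is $(\epsilon,\tanh(\epsilon_0/2)(\delta+\delta_1))$-differentially private, where $\tanh\frac{\epsilon}{2}=\tanh\frac{\epsilon_0}{2}\tanh\frac{\epsilon_1+\eta}{2}$. In the worst case over randomizers and shufflers, and for small $\delta$ and $\delta_1$, only the constant in $\eta$ can be improved. We find the exact constant when $\epsilon_0,\epsilon_1>0$ are fixed, $\ln c\ll\ln(1/\delta)\ll c$, and $\delta_1\le\delta/2$. We then remove the additive loss for *every* DO shuffler, against semi-honest adversaries. Each client masks its report with a public hash function drawn independently of the shuffler. The privacy loss becomes at most $\tanh(\epsilon_0/2)e^{\epsilon_1/2}\eta$, provided $e^{\epsilon_1/2}\eta\le1$. Masking changes neither the accuracy nor the number of messages.

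## 1 Introduction

In the shuffle model of differential privacy (DP) [4, 6, 8], each of $n$ clients randomizes its own data, and a server receives the reports in a uniformly random order. Anonymity strengthens the guarantee of the local randomizer. Feldman et al. [9] showed that shuffled $\epsilon_0$-LDP reports are $(\epsilon_{\rm sh}(n),\delta)$-DP whenever $n\ge16e^{\epsilon_0}\ln(2/\delta)$, where

$$\epsilon_{\rm sh}(n)=O\left((1-e^{-\epsilon_0})\sqrt{e^{\epsilon_0}\ln(1/\delta)/n}\right).$$

A perfect shuffle can be expensive to implement, and this led to the *differentially oblivious shuffler* [5, 12]. Such a protocol promises only that the adversary's view changes by at most $(\epsilon_1,\delta_1)$ when two honest clients exchange their messages. Gordon et al. [12] proved the first amplification theorems in this model. Zhou and Shi [20] obtained the strongest general one: against $t$ corrupted clients, the composition of any $\epsilon_0$-LDP randomizer with any $(\epsilon_1,\delta_1)$-DO shuffler is

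$$\big(\epsilon_1+\epsilon_{\rm sh}(n-t),\ \delta+\delta_1\big)\text{-DP}.$$

Zhou et al. [21] derived this bound again from a composition theory for differential obliviousness, and later papers quote or apply it [2, 11]. To our knowledge its dependence on $(\epsilon_1,\delta_1)$ has not been improved.

The term $\epsilon_{\rm sh}$ has the optimal order, but for a fixed shuffler parameter and a large population it is the smaller of the two terms. Our first question concerns the larger one.

> *What is the true worst-case privacy loss of an LDP randomizer followed by a DO shuffler?*

The purpose of amplification is to make the loss vanish as the population grows. This suggests a second question.

> *Can a DO shuffler with constant $\epsilon_1$ give a privacy loss of order $n^{-1/2}$?*

### 1.1 Our Results and Contributions

Let $\mathcal R$ be an $\epsilon_0$-LDP randomizer, where $\epsilon_0>0$, and let $\Phi$ be an $(\epsilon_1,\delta_1)$-DO shuffler against $t$ corruptions. Write $\Pi(x_1,\dots,x_n)=\Phi(\mathcal R(x_1),\dots,\mathcal R(x_n))$. For $0<\delta\le1/2$, define

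$$a\star b=\ln\frac{1+e^{a+b}}{e^a+e^b},\qquad \eta=\sqrt{\frac{5(e^{\epsilon_0}+1)\ln(1/\delta)}{n-t}}. \tag{1}$$

Equivalently, $\tanh\frac{a\star b}2=\tanh\frac a2\tanh\frac b2$. This operation is known as the privacy parameter of two chained local randomizers [7, 14]. Our first result shows that it also governs DO shuffling.

**Theorem 1** (Tight privacy amplification in the DO-shuffle model)**.** *If $\eta\le1$, then $\Pi$ is $(\epsilon,\tanh(\epsilon_0/2)(\delta+\delta_1))$-DP against $t$ corruptions, where*

$$\epsilon=\epsilon_0\star(\epsilon_1+\eta)\le\tanh(\epsilon_0/2)\,(\epsilon_1+\eta).$$

*The guarantee is statistical or computational, and semi-honest or malicious, according to the guarantee of $\Phi$.*

The condition $\eta\le1$ is weaker than the condition that [20] inherits from [9], and the term $\tanh(\epsilon_0/2)\eta$ has the order of $\epsilon_{\rm sh}(n-t)$. The gain is in the shuffler's contribution. For small $\epsilon_0$ it falls from $(\epsilon_1,\delta_1)$ to at most $(\epsilon_0\epsilon_1/2,\ \epsilon_0\delta_1/2)$.

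Theorem 9 gives a matching lower bound. If $\delta\le\min\{2^{-40},1/(n-t)\}$ and $\delta_1\le1/2$, then the precise form of Theorem 1 (Theorem 7) becomes false when $\eta$ is replaced by $\eta/36$. For fixed $\epsilon_0$ and $\epsilon_1$ we close this constant gap as well.

**Theorem 2** (The exact second-order term)**.** *Fix $\epsilon_0,\epsilon_1>0$. Let $c=n-t\to\infty$, with $\ln c=o(\ln(1/\delta))$, $\ln(1/\delta)=o(c)$ and $\delta_1\le\delta/2$. Let $\epsilon^*$ be the infimum of all $\epsilon$ such that $\Pi$ is $(\epsilon,\delta)$-DP for every $\epsilon_0$-LDP randomizer and every $(\epsilon_1,\delta_1)$-DO shuffler. Then*

$$\epsilon^*=\epsilon_0\star\left(\epsilon_1+(1+o(1))\cosh(\epsilon_0/2)\sqrt{\frac{8\ln(1/\delta)}{c}}\right).$$

So the worst-case loss of $\Pi$ tends to $\epsilon_0\star\epsilon_1$, which is close to $\epsilon_1$ when $\epsilon_0$ is large. For the protocol $\Pi$, the answer to our second question is no.

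A small change to the clients reverses this answer. In the *masked protocol* $\widetilde\Pi$, a client with report $y$ picks a random tag $r$ of $\lceil\log_2(n^2/\delta)\rceil$ bits and submits $(r,\,y\oplus H(r))$ to $\Phi$. Here $H$ is a public $n$-wise independent hash function that $\Phi$ does not use. The server knows $H$ and recovers all the reports exactly.

**Theorem 3** (Amplification with no additive loss)**.** *If $e^{\epsilon_1/2}\eta\le1$, then $\widetilde\Pi$ is $(\epsilon,\tanh(\epsilon_0/2)(\delta+4\delta_1))$-DP against semi-honest adversaries that know $H$ and corrupt up to $t$ clients, where*

$$\epsilon=\epsilon_0\star(e^{\epsilon_1/2}\eta)\le\tanh(\epsilon_0/2)\sqrt{\frac{5e^{\epsilon_1}(e^{\epsilon_0}+1)\ln(1/\delta)}{n-t}}.$$

*If $\Phi$ is only computationally DO, the guarantee is computational and the second parameter grows by a negligible amount.*

In this bound, the shuffler's $\epsilon_1$ only divides the number of honest clients by $e^{\epsilon_1}$. Theorem 13 shows that this $\epsilon$ is optimal for $\widetilde\Pi$ up to a constant factor when $\delta_1\le\delta\le\min\{2^{-40},1/(n-t)\}$. Section 4.2 also shows that the theorem fails for malicious adversaries.

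For example, take $\epsilon_0=\epsilon_1=1$, $n-t=10^6$ and $\delta=2^{-40}$. The bound of [20] exceeds $1$. Theorem 1 gives $\epsilon\le0.443$, and Theorem 3 gives $\epsilon\le0.018$.

**Application to private summation.** Suppose the server wants the sum of $n$ private bits, $\epsilon_1$ is a positive constant, and the target parameters $\epsilon,\delta$ are sufficiently small compared with $\epsilon_1$. Without public randomness, a single-message protocol that is private for every DO shuffler has mean squared error $\Omega(n)$. Masked randomized response has mean squared error $O(\ln(1/\delta)/\epsilon^2)$ in the semi-honest model, for $t\le n/2$, $\delta_1=O(\delta)$ sufficiently small, and large $n$ (Corollary 14).

## 2 Preliminaries and Definitions

Appendix A recalls LDP and the standard probability estimates that we use. Reports are $\ell$-bit strings, for an arbitrary $\ell$. We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.

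### 2.1 Private Protocols and DO Shufflers

We use the model of [12, 20]. An adversary statically corrupts the server and at most $t$ clients, and outputs a bit. A *semi-honest* adversary follows the protocol on arbitrary inputs and then applies a test to its view. A *malicious* adversary may deviate from the protocol.

**Definition 4** (DP protocol)**.** *A protocol is $(\epsilon,\delta)$-DP for a symmetric relation $\sim$ on honest input vectors if, for every adversary $\mathcal A$ and all $\mathbf x\sim\mathbf x'$,*

$$\Pr[\mathcal A\text{ outputs }1\mid\mathbf x]\le e^\epsilon\Pr[\mathcal A\text{ outputs }1\mid\mathbf x']+\delta.$$

*Unless we say otherwise, $\mathbf x\sim\mathbf x'$ means that the vectors differ in one coordinate.*

The guarantee is *statistical* if it holds for all adversaries. It is *computational* if, for each polynomial size bound and all sufficiently large values of the security parameter, it holds for all non-uniform adversaries within that bound. In the computational case, $n$ and all description lengths are polynomial in the security parameter.

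**Definition 5** (DO shuffler)**.** *An $(\epsilon_1,\delta_1)$-DO shuffler is a protocol whose honest execution gives the server a random permutation of the clients' messages, and which is $(\epsilon_1,\delta_1)$-DP for the relation that exchanges the messages of two honest clients.*

The leakage of a DO shuffler may depend on the contents of the messages.

### 2.2 Notation

Throughout, we put

$$c=n-t,\quad K=e^{\epsilon_0},\quad L=e^{\epsilon_1},\quad p=\frac1{K+1},\quad\Lambda=\ln\frac1\delta,\quad\kappa(\epsilon)=\frac{K-e^\epsilon}{K+1}.$$

The function $\kappa$ is decreasing, and $\kappa(0)=\tanh(\epsilon_0/2)$. The derivative of $a\star b$ in $b$ is $\sinh a/(\cosh a+\cosh b)$. Hence, for $a>0$ and $b\ge0$, the value $a\star b$ is increasing and concave in $b$, and $a\star b\le b\tanh(a/2)$. Also $a\star b<a$.

## 3 Tight Privacy Amplification by a Differentially Oblivious Shuffler

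### 3.1 Background on Clones and Blankets

We begin with the decomposition of Kairouz et al. [13], as used by Feldman et al. [9], and the change of measure of Balle et al. [3]. This subsection applies to both $\Pi$ and $\widetilde\Pi$.

Fix an adversary and two neighboring inputs. Number the clients so that $1,\dots,c$ are honest and the inputs differ at client 1. We may condition on the reports and randomizer coins of the remaining clients. Let $\mu,\mu'$ be the two distributions of client 1's report, and let $\nu_i$ be the distribution of client $i$'s report $Y_i$.

For a distribution $Q$, let $\mathsf{acc}(Q)$ be the probability that the adversary outputs 1 when client 1's report is drawn from $Q$. This is a linear function of $Q$.

By LDP, $Q_0=(K\mu-\mu')/(K-1)$ and $Q_1=(K\mu'-\mu)/(K-1)$ are probability distributions, and

$$\mu=p(KQ_0+Q_1),\qquad\mu'=p(Q_0+KQ_1).$$

For $\rho\ge1$, define $\mathsf{Adv}(\rho)=\mathsf{acc}(Q_0)-\rho\,\mathsf{acc}(Q_1)$. If $\epsilon=\epsilon_0\star\ln\rho$, then $\rho=(Ke^\epsilon-1)/(K-e^\epsilon)$, and therefore

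$$\mathsf{acc}(\mu)-e^\epsilon\mathsf{acc}(\mu')=\kappa(\epsilon)\,\mathsf{Adv}(\rho). \tag{2}$$

This is an identity, so we can use it for both upper and lower bounds.

Let $g=\max\{Q_0,Q_1\}$ pointwise, $\beta=\sum_yg(y)\in[1,2]$, and $\omega=g/\beta$. For $2\le i\le c$,

$$\nu_i\ge\max\{\mu,\mu'\}/K\ge pg=p\beta\,\omega.$$

Thus client $i$ can draw its report from $\omega$ with probability $p\beta$, and from a leftover distribution otherwise. In the first case we call it a *clone*. Let $C$ consist of client 1 and the clones, and let $m=|C|$. For $k\ge1$ we have $\Pr[m=k]/k=\Pr[\mathrm{Bin}(c,p\beta)=k]/(cp\beta)$. So for every $z\ge0$,

$$\beta\,\mathbb E\left[\frac{z^m}{m}\right]\le\frac{(1-p\beta(1-z))^c}{pc}\le\frac{e^{-pc\beta(1-z)}}{pc}. \tag{3}$$

On the support of $\omega$, let $X=(Q_0-\rho Q_1)/g\in[-\rho,1]$. Put

$$u=\sum_y(Q_0(y)-\rho Q_1(y))_+\le1,\qquad v=u+\rho-1\le\rho.$$

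Then $\mathbb E_\omega X_+=u/\beta$ and $\mathbb E_\omega X_-=v/\beta$. Consider the *reference experiment*, in which client 1 also draws its report $Y_1$ from $\omega$. If $\mathsf{out}$ is the adversary's output in this experiment, then

$$\mathsf{Adv}(\rho)=\beta\,\mathbb E[X(Y_1)\cdot\mathsf{out}]. \tag{4}$$

Both of our amplification theorems use the following estimate.

**Lemma 6** (Exponential moment)**.** *Let $0<\xi\le1$, $D\ge1$ and $\rho=De^\xi$. Put $\tau=\tanh(\xi/2)$, $\theta=\tau(1-\tau)$, and $\phi=\mathbb E_\omega\exp(\theta(X_+-X_-/D))$. Then $\theta\ge0.23\xi$ and*

$$\beta(1-\phi)\ge\xi^2/5+\theta(1-u)(1-1/D).$$

*Moreover, if $\delta\le1/2$ and $N\ge5\Lambda/\xi^2$, then*

$$\frac{e^{-N\xi^2/5}}{e\theta N}\le\frac\delta2. \tag{5}$$

*Proof.* Concavity of $\tanh$ gives $0.462\xi\le\tau\le1/2$, so $\theta\ge0.23\xi$. The variable $W=X_+-X_-/D$ lies in $[-e^\xi,1]$. Convexity of the exponential on $[0,1]$ and on $[-e^\xi,0]$ gives

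$$e^{\theta W}-1\le X_+(e^\theta-1)-\frac{X_-}{\rho}\big(1-e^{-\theta e^\xi}\big).$$

Take expectations and substitute $v/\rho=1-(1-u)/\rho$:

$$\beta(\phi-1)\le\big(e^\theta+e^{-\theta e^\xi}-2\big)-(1-u)\left[e^\theta-1-\frac{1-e^{-\theta e^\xi}}{\rho}\right].$$

The square bracket is at least $\theta-\theta e^\xi/\rho=\theta(1-1/D)$. Since $e^\xi=(1+\tau)/(1-\tau)$, we have $\theta e^\xi=\tau+\tau^2$. Hence

$$e^\theta+e^{-\theta e^\xi}=2e^{-\tau^2}\cosh\tau\le2e^{-\tau^2/2}\le2-\tau^2+\frac{\tau^4}4\le2-\frac{15}{16}\tau^2\le2-\frac{\xi^2}5.$$

Finally, (5) holds because $e^{-N\xi^2/5}\le\delta$ and $e\theta N\ge e\cdot0.23\cdot5\ln2>2$. □

### 3.2 The Amplification Theorem

The next statement implies Theorem 1, because $\kappa(\epsilon)\le\tanh(\epsilon_0/2)$.

**Theorem 7** (Amplification by an arbitrary DO shuffler)**.** *Suppose $\delta\le1/2$ and $\eta\le1$, and let $\epsilon=\epsilon_0\star(\epsilon_1+\eta)$. Then $\Pi$ is $(\epsilon,\kappa(\epsilon)(\delta+\delta_1))$-DP against the class of adversaries for which $\Phi$ is DO.*

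We prove a slightly stronger bound, which we need again in Section 3.4. Let $f(\mathbf y)$ be the probability that the adversary outputs 1 when clients $1,\dots,c$ submit $\mathbf y$ to $\Phi$. The only property of $\Phi$ that we use is

$$f(\mathbf y)\le Lf(\mathbf y')+\delta_1\quad\text{if }\mathbf y'\text{ is }\mathbf y\text{ with two entries exchanged}. \tag{6}$$

This is the DO guarantee for the given adversary, so the argument covers all four security models.

**Lemma 8.** *Let $0<\xi\le1$ and $\rho=Le^\xi$, and let $\theta$ be as in Lemma 6. Then*

$$\mathsf{Adv}(\rho)\le\delta_1+\frac1{e\theta pc}\exp\Big(-pc\big[\xi^2/5+\theta(1-u)(1-1/L)\big]\Big).$$

*Proof.* In the reference experiment, condition on $C$ and on the reports outside $C$. The reports in $C$ are independent samples from $\omega$. We may generate them by drawing $Z_1,\dots,Z_m$ independently from $\omega$, drawing a uniform bijection $\sigma:C\to[m]$, and setting $Y_i=Z_{\sigma(i)}$.

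Fix $Z$, and let $f_j$ be the mean of $f$ given $\sigma(1)=j$. We pair up assignments by transpositions, an idea from [12, 20]. Composing $\sigma$ with the transposition $(j\ k)$ maps the assignments with $\sigma(1)=j$ bijectively onto those with $\sigma(1)=k$, and it exchanges two honest messages. By (6), $f_j\le Lf_k+\delta_1$ for all $j,k$.

Let $\bar f=\min\{1,L\min_kf_k\}$. Then $\bar f/L\le f_j\le\bar f+\delta_1$ for every $j$. With $W=X_+-X_-/L$, we get

$$\sum_jX(Z_j)f_j\le\delta_1\sum_jX_+(Z_j)+\bar f\sum_jW(Z_j)\le\delta_1\sum_jX_+(Z_j)+\Big(\sum_jW(Z_j)\Big)_+.$$

Now use $z_+\le e^{\theta z}/(e\theta)$ and average over $Z$. The right side has mean at most $\delta_1mu/\beta+\phi^m/(e\theta)$, where $\phi$ is as in Lemma 6 with $D=L$. Since $\sigma(1)$ is uniform, (4) and (3) give

$$\mathsf{Adv}(\rho)\le\delta_1u+\frac\beta{e\theta}\,\mathbb E\left[\frac{\phi^m}m\right]\le\delta_1+\frac{e^{-pc\beta(1-\phi)}}{e\theta pc}.$$

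Lemma 6 bounds the exponent. □

**Completing the proof of Theorem 7.** Take $\xi=\eta$. By (1), $pc=5\Lambda/\eta^2$. Lemma 8 and (5) give $\mathsf{Adv}(Le^\eta)\le\delta_1+\delta/2$. The theorem follows from (2). □

### 3.3 A Matching Lower Bound

For a set $E$ of messages, define a shuffler $\Phi_E$ as follows.

1. The messages pass through an ideal uniform shuffle.
2. With probability $\delta_1$, client 1 then discloses its message to the server.
3. Otherwise client 1 sends the server the bit $\mathbf 1[y_1\in E]$, flipped with probability $1/(L+1)$.

An exchange of two honest messages does not affect the distribution of the shuffled output. The last two steps form an $(\epsilon_1,\delta_1)$-DP function of one message. So $\Phi_E$ is statistically $(\epsilon_1,\delta_1)$-DO, even against malicious adversaries. Our attacks will be efficient and semi-honest, so the lower bounds hold in all four security models.

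**Theorem 9** (Tightness of Theorem 7)**.** *Suppose $\eta\le1$, $\delta\le\min\{2^{-40},1/c\}$ and $\delta_1\le1/2$. Let $\mathcal R$ be binary randomized response and $\Phi=\Phi_{\{1\}}$. For $\epsilon'=\epsilon_0\star(\epsilon_1+\eta/36)$, the protocol $\Pi$ is not $(\epsilon',\kappa(\epsilon')(10\delta+\delta_1))$-DP. Moreover, for every $0\le\epsilon<\epsilon_0$, it is not $(\epsilon,\delta')$-DP for any $\delta'<\kappa(\epsilon)\delta_1$.*

We need an estimate of the familiar kind for a shifted binomial. Let $B\sim\mathrm{Bin}(c-1,q)$, $N=cq$, and $\pi(k)=\Pr[\mathrm{Bin}(c,q)=k]$. For a set $I$ of integers,

$$\Gamma(I,\xi):=\Pr[B+1\in I]-e^\xi\Pr[B\in I]=\sum_{k\in I}\pi(k)\left(\frac kN-e^\xi\,\frac{c-k}{c-N}\right). \tag{7}$$

**Lemma 10.** *If $q\le1/2$, $\delta\le2^{-40}$, $\Lambda\le N\le1/\delta$ and $0\le\xi\le\frac1{16}\sqrt{\Lambda/N}$, then $\Gamma(I,\xi)\ge48\delta$ for some interval $I$.*

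*Proof.* Put $\Delta=\sqrt{N\Lambda}/6$, so that $1\le\Delta\le N/6$. Let $I$ consist of the integers in $[N+\Delta,N+2\Delta]$. Then $|I|\ge\Delta/2$, and each $k\in I$ satisfies $k\le4N/3<c$.

We have $e^\xi-1\le4\xi/3\le\Delta/(2N)$, so each bracket in (7) is at least $\Delta/(2N)$. By Fact 16,

$$\pi(k)\ge\frac{e^{-8\Delta^2/N}}{4\sqrt N}\ge\frac{\delta^{2/9}\delta^{1/2}}4\ge\frac{\delta^{3/4}}4.$$

Therefore $\Gamma(I,\xi)\ge\frac{\Delta^2}{16N}\delta^{3/4}=\frac\Lambda{576}\delta^{3/4}\ge\frac{27\cdot2^{10}}{576}\,\delta=48\delta$. □

*Proof of Theorem 9.* Let client 1 hold 1 in the first input and 0 in the second, and let every other client hold 0. Then $Q_0$ and $Q_1$ are the point masses at 1 and 0.

The adversary corrupts $t$ clients and subtracts their reports. It learns the number $Y_1+B$ of honest ones, where $B\sim\mathrm{Bin}(c-1,p)$. If client 1 discloses its report, the adversary outputs that report. Otherwise it outputs 1 exactly when the noisy bit is 1 and $Y_1+B\in I$. This gives

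$$\mathsf{Adv}(Le^\xi)=\delta_1+(1-\delta_1)\frac L{L+1}\,\Gamma(I,\xi). \tag{8}$$

Here $N=pc=5\Lambda/\eta^2$ lies in $[\Lambda,1/\delta]$, and $\frac1{16}\sqrt{\Lambda/N}\ge\eta/36$. By Lemma 10, a suitable $I$ gives $\mathsf{Adv}(Le^{\eta/36})\ge\delta_1+12\delta$. With $I=\emptyset$, the same attack gives $\mathsf{Adv}(\rho)=\delta_1$ for every $\rho$. Both claims follow from (2). □

### 3.4 The Exact Second-Order Term

Conditioning on the set of clones costs a constant factor in $\eta$. To avoid this, we exchange client 1 with each other client directly and weight the exchanges by likelihood ratios.

*Proof of Theorem 2.* Put

$$s^2=\frac1{p(1-p)}=\frac1{Kp^2}=4\cosh^2(\epsilon_0/2),\qquad\eta^*=\sqrt{2s^2\Lambda/c}.$$

Then $\eta^*\to0$ and $c\eta^*\to\infty$. Fix $0<\zeta<1/2$. It suffices to show that, for large $c$,

$$\epsilon_0\star(\epsilon_1+(1-2\zeta)\eta^*)\le\epsilon^*\le\epsilon_0\star(\epsilon_1+(1+2\zeta)\eta^*).$$

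All estimates below are uniform over randomizers, shufflers, inputs and adversaries.

**Lower bound.** Use (8) with $\xi=(1-2\zeta)\eta^*$ and $I=\{k\}$, where $N=pc$ and $k=\lceil N+(1-\zeta)c\eta^*/s^2\rceil$. Since $1/N+1/(c-N)=s^2/c$, the bracket in (7) equals $(\zeta+o(1))\eta^*$. A Taylor expansion gives

$$c\,\mathrm{KL}(k/c\,\|\,p)=(1+o(1))\frac{s^2(k-N)^2}{2c}=(1+o(1))(1-\zeta)^2\Lambda.$$

Powers of $c$ are $\delta^{o(1)}$ by assumption. So Fact 16 gives $\mathsf{Adv}(Le^\xi)\ge\delta^{(1-\zeta)^2+o(1)}$. The factor $\kappa$ in (2) stays bounded away from zero, and hence the left side of (2) exceeds $\delta$ for large $c$.

**Upper bound.** Let $\xi_1=(1+\zeta)\eta^*$, $\xi_2=(1+2\zeta)\eta^*$ and $\rho=Le^{\xi_2}$. We show that $\mathsf{Adv}(\rho)\le(1+o(1))\delta_1+o(\delta)$. This is at most $\delta$ for large $c$, which suffices by (2).

Suppose first that $u\le1-\sqrt{\eta^*}$. Since $L>1$ is fixed, the exponent in Lemma 8 has magnitude $\Omega(c(\eta^*)^{3/2})=\Omega(\Lambda/\sqrt{\eta^*})$, and the prefactor tends to zero. So $\mathsf{Adv}(\rho)\le\delta_1+o(\delta)$.

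From now on let $u>1-\sqrt{\eta^*}$. Define distributions with disjoint supports by

$$P_0=(Q_0-\rho Q_1)_+/u,\qquad P_1=(Q_0-\rho Q_1)_-/v.$$

Since $v-u\rho=(1-u)(\rho-1)\ge0$, we have $P_0+P_1\le g/u$ and

$$\mathsf{Adv}(\rho)\le u\big(\mathsf{acc}(P_0)-\rho\,\mathsf{acc}(P_1)\big). \tag{9}$$

For $2\le i\le c$, put $a_i=P_0(Y_i)/\nu_i(Y_i)$ and $b_i=P_1(Y_i)/\nu_i(Y_i)$. These variables have mean 1 and satisfy $a_ib_i=0$. For large $c$ they are at most $M=2/p$. Let $S_0=\sum_ia_i$ and $S_1=\sum_ib_i$.

*Step 1: second moments.* Let $h=\min\{Q_0,Q_1\}$, whose total mass is at most $1-u=o(1)$. By LDP,

$$\nu_i\le K\min\{\mu,\mu'\}=Kp(g+Kh).$$

So $\tilde\nu=\min\{\nu_i,Kpg\}$ has mass $1-o(1)$, and $pg\le\tilde\nu\le Kpg$. Expanding $(\tilde\nu-pg)(Kpg-\tilde\nu)\ge0$ gives $g^2/\tilde\nu\le s^2(g-\tilde\nu)$ on the support of $g$. Consequently

$$\mathbb E[a_i^2+b_i^2]\le\frac1{u^2}\sum_{y:\,g(y)>0}\frac{g(y)^2}{\tilde\nu(y)}\le\frac{s^2(\beta-1+o(1))}{u^2}\le(1+o(1))s^2.$$

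*Step 2: concentration.* Let $\mathcal B$ be the event that $S_1<c/2$ or $S_0>e^{\xi_1}S_1$. By Fact 17, the first alternative has probability $e^{-\Omega(c)}$. The variables $a_i-e^{\xi_1}b_i$ are independent and bounded by a constant. They have mean at most $-\xi_1$ and variance at most $(1+o(1))s^2$. By Fact 17 again, the second alternative has probability at most

$$\exp\left(-(1-o(1))\frac{c\xi_1^2}{2s^2}\right)=\delta^{(1+\zeta)^2-o(1)}.$$

Hence $c\Pr[\mathcal B]=o(\delta)$.

*Step 3: weighted exchanges.* For $j\in\{0,1\}$, let $F_j=\mathbb E_{y\sim P_j}f(y,Y_2,\dots,Y_c)$, so that $\mathbb EF_j=\mathsf{acc}(P_j)$. Let $\alpha_i=1/(S_1-b_i+M)$, which does not depend on $Y_i$.

Condition on all of $Y_2,\dots,Y_c$ except $Y_i$. The mean of $b_iF_0$ is then the acceptance probability when client 1 draws from $P_0$ and client $i$ draws from $P_1$. The mean of $a_iF_1$ is the acceptance probability with these two reports exchanged. So (6) gives

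$$\mathbb E[\alpha_ib_iF_0]\le L\,\mathbb E[\alpha_ia_iF_1]+\delta_1\mathbb E[\alpha_ib_i].$$

Since $0\le b_i\le M$, we have $S_1/(S_1+M)\le\sum_i\alpha_ib_i\le1$. Since $a_ib_i=0$, we have $\sum_i\alpha_ia_i=S_0/(S_1+M)\le c$. Summing over $i$ yields

$$\mathbb E\left[\frac{S_1}{S_1+M}F_0\right]\le L\,\mathbb E\left[\frac{S_0}{S_1+M}F_1\right]+\delta_1.$$

Splitting both expectations according to $\mathcal B$, we obtain

$$\frac{\mathsf{acc}(P_0)-\Pr[\mathcal B]}{1+2M/c}\le Le^{\xi_1}\mathsf{acc}(P_1)+Lc\Pr[\mathcal B]+\delta_1.$$

For large $c$ we have $(1+2M/c)e^{\xi_1}\le e^{\xi_2}$, because $c\eta^*\to\infty$. Thus $\mathsf{acc}(P_0)-\rho\,\mathsf{acc}(P_1)\le(1+o(1))\delta_1+o(\delta)$, and (9) finishes the proof. □

## 4 Masked DO-Shuffle Protocols

The shuffler $\Phi_E$ is harmful because it knows what a message means. We now let public randomness decide what each message means, after the shuffler has been fixed.

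**Definition 11** (Masked protocol)**.** *Let $d=\lceil\log_2(n^2/\delta)\rceil$, and let $\Phi$ be a shuffler for $(d+\ell)$-bit messages. The protocol $\widetilde\Pi$ runs as follows.*

1. *A function $H:\{0,1\}^d\to\{0,1\}^\ell$ is drawn from an $n$-wise independent family and published.*
2. *Client $i$ computes $Y_i=\mathcal R(x_i)$, draws a uniform tag $r_i\in\{0,1\}^d$, and sets $w_i=(r_i,\,Y_i\oplus H(r_i))$.*
3. *The parties run $\Phi(w_1,\dots,w_n)$. The code, setup and coins of $\Phi$ are independent of $H$.*
4. *The server uses $H$ to unmask the output.*

For example, $H$ can be a random polynomial of degree less than $n$ over $\mathbb F_{2^{\max\{d,\ell\}}}$, with its output truncated to $\ell$ bits. This uses $n\max\{d,\ell\}$ public random bits per execution.

### 4.1 Amplification with No Additive Loss

The next statement implies Theorem 3.

**Theorem 12** (Amplification of masked reports)**.** *Suppose $\delta\le1/2$ and $\tilde\eta:=e^{\epsilon_1/2}\eta\le1$, and let $\epsilon=\epsilon_0\star\tilde\eta$. If $\Phi$ is statistically $(\epsilon_1,\delta_1)$-DO against $t$ semi-honest corruptions, then $\widetilde\Pi$ is $(\epsilon,\kappa(\epsilon)(\delta+4\delta_1))$-DP against $t$ semi-honest corruptions. If $\Phi$ is computationally DO, the same holds computationally, with a negligible term added to the second parameter.*

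The idea of the proof is that the shuffler's leakage can favor some masked messages as candidates for client 1, by a factor of at most $L$. But it chooses these candidates independently of the reports they carry. The independence comes from the equivocation property behind non-committing encryption with a random oracle [15].

*Proof.* Let $\rho=e^{\tilde\eta}<3$. By (2), it suffices to show that $\mathsf{Adv}(\rho)\le\delta+4\delta_1$.

The tags are independent of the reports, and two of them coincide with probability at most $n^22^{-d-1}\le\delta/2$. This event contributes at most $\delta/2$ to $\mathsf{Adv}(\rho)$. We condition on distinct tags and prove the bound $\delta/2+4\delta_1$, working in the reference experiment.

*Step 1: separating the view from the reports.* By $n$-wise independence, $(w_1,\dots,w_n)$ is uniform among tuples with distinct tags, and it is independent of the reports and of $C$. Given all of these, $H$ is a member of the family conditioned on unmasking each $w_i$ to $Y_i$. This conditional distribution depends only on the unordered set of pairs $(w_i,Y_i)$.

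Condition on $C$, on the pairs $(w_i,Y_i)$ with $i\notin C$, and on the *set* of masked messages of the clients in $C$. List that set in lexicographic order as $\bar w_1,\dots,\bar w_m$. Define the bijection $\sigma:C\to[m]$ and the reports $Z_j$ by

$$w_i=\bar w_{\sigma(i)},\qquad Y_i=Z_{\sigma(i)}.$$

The bijection $\sigma$ is uniform. The reports in $C$ are independent samples from $\omega$, and they are independent of $\sigma$. Therefore $Z_1,\dots,Z_m$ are also independent samples from $\omega$, independent of $\sigma$.

Let $V$ be the adversary's view inside $\Phi$, including the masked output. All parties follow $\Phi$, so $V$ is generated from $\sigma$ and the randomness of $\Phi$. The function $H$ is generated from $Z$. Hence **$(\sigma,V)$ is independent of $(Z,H)$**.

Write $\mathcal A(V,H)$ for the adversary's output, with the data we conditioned on held fixed. For each fixed value of $V$, define

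$$T_j(V)=\mathbb E_{Z,H}\big[X(Z_j)\,\mathcal A(V,H)\big]\in[-\rho/\beta,\ 1/\beta],$$

where the expectation also covers the coins of $\mathcal A$. Let $\mathcal V_j$ be the distribution of $V$ given $\sigma(1)=j$, and let $\bar{\mathcal V}=\frac1m\sum_j\mathcal V_j$. By the independence above, the conditional mean of $X(Y_1)\cdot\mathsf{out}$ is $\frac1m\sum_j\mathbb E_{\mathcal V_j}T_j$.

*Step 2: using differential obliviousness.* The transposition pairing from Lemma 8 shows that $\mathbb E_{\mathcal V_j}\chi\le L\,\mathbb E_{\mathcal V_k}\chi+\delta_1$ for every test $\chi$ with values in $[0,1]$. Averaging over $k$ gives

$$\mathbb E_{\mathcal V_j}\chi\le L\,\mathbb E_{\bar{\mathcal V}}\chi+\delta_1. \tag{10}$$

For $T\in\mathbb R^m$, let $T^\circ$ be its $\lceil m/L\rceil$-th largest entry, and define

$$\Psi(T)=\max\left\{\frac1m\sum_j\alpha_jT_j\ :\ 0\le\alpha_j\le L,\ \sum_j\alpha_j=m\right\}.$$

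The maximum puts weight $L$ on the top $\lceil m/L\rceil-1$ entries and the remaining weight on the next one. This gives the usual formula for conditional value at risk [16]:

$$\Psi(T)=T^\circ+\frac Lm\sum_j(T_j-T^\circ)_+.$$

We have $T_j\le T^\circ+(T_j-T^\circ)_+$, and the last term lies in $[0,4/\beta]$. Applying (10) to the tests $\frac\beta4(T_j-T^\circ)_+$ and averaging over $j$ yields

$$\frac1m\sum_j\mathbb E_{\mathcal V_j}T_j\le\mathbb E_{\bar{\mathcal V}}\Psi(T)+\frac{4\delta_1}\beta. \tag{11}$$

*Step 3: hiding in a weighted crowd.* Take $\theta$ and $\phi$ from Lemma 6 with $\xi=\tilde\eta$ and $D=1$, so that $\phi=\mathbb E_\omega e^{\theta X}$. Fix a value of $V$ and admissible weights $\alpha_j$. Since $\mathcal A\in\{0,1\}$,

$$\sum_j\alpha_jT_j(V)\le\mathbb E\Big(\sum_j\alpha_jX(Z_j)\Big)_+\le\frac L{e\theta}\prod_j\mathbb E_\omega e^{\theta X\alpha_j/L}\le\frac L{e\theta}\,\phi^{m/L}.$$

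The last step is Jensen's inequality for the concave functions $z\mapsto z^{\alpha_j/L}$. Thus $\Psi(T(V))\le L\phi^{m/L}/(e\theta m)$ for every $V$.

Concavity also gives $1-\phi^{1/L}\ge(1-\phi)/L$. Combine (4), (11), and (3) with $z=\phi^{1/L}$, and then apply Lemma 6. Conditioned on distinct tags, we obtain

$$\mathsf{Adv}(\rho)\le4\delta_1+\frac L{e\theta pc}\exp\left(-\frac{pc}L\cdot\frac{\tilde\eta^2}5\right).$$

Since $pc/L=5\Lambda/\tilde\eta^2$, the last term is at most $\delta/2$ by (5). This proves the statistical claim.

*Step 4: computational security.* Only (11) needs attention, because its tests may be inefficient. Fix a polynomial $G$. Draw $G$ independent samples of $(Z,H)$ and of the coins of $\mathcal A$. Let $\widehat T_j(V)$ be the resulting empirical estimate of $T_j(V)$, clipped to $[-\rho/\beta,1/\beta]$. Since $|X|<3$, every fixed $V$ satisfies

$$\mathbb E\max_j|\widehat T_j(V)-T_j(V)|\le\Big(\sum_j\mathbb E\big(\widehat T_j(V)-T_j(V)\big)^2\Big)^{1/2}\le3\sqrt{n/G}.$$

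Hard-wire the samples and the numbers $X(Z_j)$. The tests $\frac\beta4(\widehat T_j-\widehat T^\circ)_+$ then have circuits of one fixed polynomial size, up to negligible rounding error. So (11) holds for $\widehat T$, up to that error, for every choice of the samples.

The function $\Psi$ is 1-Lipschitz in the maximum norm. Averaging over the samples therefore gives (11) for $T$, with a further error of $6\sqrt{n/G}$. As $G$ is an arbitrary polynomial, the total extra error is negligible. □

### 4.2 Limits of Masking

**Theorem 13** (Tightness of Theorem 12)**.** *Suppose $\tilde\eta\le1$, $\delta\le\min\{2^{-40},1/c\}$ and $\delta_1\le1/2$. Let $\mathcal R$ be binary randomized response, and let $\epsilon'=\epsilon_0\star(\tilde\eta/72)$. There is an $(\epsilon_1,\delta_1)$-DO shuffler for which $\widetilde\Pi$ is not $(\epsilon',\kappa(\epsilon')(10\delta+\delta_1))$-DP against semi-honest adversaries.*

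By concavity, $\epsilon'\ge(\epsilon_0\star\tilde\eta)/72$. So when $\delta_1\le\delta$, the $\epsilon$ of Theorem 12 is within a factor of 72 of the best possible for $\widetilde\Pi$.

*Proof.* In our shuffler, each client attaches a random flag to its message. Client 1 raises its flag with probability $1/2$, and every other client with probability $1/(L+1)$. The flagged messages pass through an ideal shuffle. Afterwards, client 1 discloses its message with probability $\delta_1$.

When two honest messages are exchanged, exchange their flags too. This preserves the multiset of flagged messages and changes the probability of the flag vector by a factor of at most $L$. So the shuffler is $(\epsilon_1,\delta_1)$-DO.

Use the inputs from Theorem 9. If client 1 discloses its message, the adversary unmasks it and outputs the report. Otherwise it counts the honest messages that have a raised flag and unmask to 1, and outputs 1 if the count lies in $I$. Clients $2,\dots,c$ contribute $B\sim\mathrm{Bin}(c-1,q)$ to the count, where $q=p/(L+1)$. Client 1 contributes a fair bit under $Q_0$, and zero under $Q_1$.

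Let $\xi=\tilde\eta/36$ and $\rho=e^{\xi/2}$. Since $2\rho-1\le e^\xi$,

$$\mathsf{Adv}(\rho)=\delta_1+\frac{1-\delta_1}2\Big(\Pr[B+1\in I]-(2\rho-1)\Pr[B\in I]\Big)\ge\delta_1+\frac{1-\delta_1}2\,\Gamma(I,\xi).$$

Here $N=cq=\frac L{L+1}\cdot5\Lambda/\tilde\eta^2$ lies in $[\Lambda,1/\delta]$, and $\xi\le\frac1{16}\sqrt{\Lambda/N}$. Lemma 10 gives $\mathsf{Adv}(\rho)\ge\delta_1+12\delta$ for a suitable $I$, and (2) completes the proof. □

**Malicious adversaries.** Theorem 12 does not extend to the malicious model. Modify $\Phi_E$ so that the server sends the set $E$ to client 1, with an honest server sending $E=\emptyset$. This shuffler is still $(\epsilon_1,\delta_1)$-DO against malicious adversaries. A malicious server can send the set of messages that unmask to 1. The attack of Theorem 9 then applies to $\widetilde\Pi$ unchanged.

### 4.3 Application: Differentially Private Bit Summation

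Each client holds a bit $x_i$, and the server wants to estimate $\sum_ix_i$. Error is measured in an honest execution, in the worst case over inputs.

**Corollary 14** (Public randomness in the DO-shuffle model)**.**

1. *Let $\mathcal R$ be any single-message randomizer without public randomness, not necessarily LDP. Suppose that $\Pi$ is $(\epsilon,\delta)$-DP against semi-honest adversaries for every $(\epsilon_1,0)$-DO shuffler, and that $\epsilon_1>0$ and $\epsilon+2\delta\le\tanh(\epsilon_1/2)$. Then every estimator based on the reports has mean squared error at least $n/8$.*
2. *Suppose $0<\epsilon\le1$, $\delta\le1/2$, $t\le n/2$ and $n\ge40e^{\epsilon_1}\ln(1/\delta)/\epsilon^2$. Then masked randomized response with a suitable $\epsilon_0$ is $(\epsilon,\delta+4\delta_1)$-DP against semi-honest adversaries, for every statistical $(\epsilon_1,\delta_1)$-DO shuffler. Its mean squared error is at most $30e^{\epsilon_1}\ln(1/\delta)/\epsilon^2$.*

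*Proof.* For the first part, let $E$ attain the total variation distance $\mathrm{TV}$ between $\mathcal R(0)$ and $\mathcal R(1)$, and use $\Phi_E$ with $\delta_1=0$. The two distributions of the leaked bit are at distance $\mathrm{TV}\cdot\tanh(\epsilon_1/2)$. Privacy bounds this distance by $\epsilon/2+\delta$, so $\mathrm{TV}\le1/2$.

Hence $\mathcal R$ can be implemented so that it ignores its input with probability $1/2$. Draw independent uniform inputs, and tell the estimator all the reports and which clients ignored their inputs. Each such client adds $1/4$ to the conditional variance of the sum. So the mean squared error is at least $n/8$.

For the second part, choose $K+1=\epsilon^2c/(5L\Lambda)$. Then $K\ge3$ and $\tilde\eta=\epsilon$, so Theorem 12 gives the privacy claim. The standard unbiased estimator has variance

$$\frac{nK}{(K-1)^2}\le\frac{3n}{K+1}\le\frac{30L\Lambda}{\epsilon^2}.\qquad\square$$

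## 5 Related Work

**Amplification by a perfect shuffle.** Amplification theorems were first proved by Erlingsson et al. [8] and Cheu et al. [6]. Balle et al. [3] introduced the privacy blanket. They expressed the resulting privacy bound as the expected positive part of a sum of independent variables, and our Lemma 8 follows that pattern. Feldman et al. [9] obtained the optimal order by means of clones. Constants and randomizer-specific bounds were refined in [10, 18]. Takagi and Liew [19] and Shvets [17] study asymptotic constants through quantities of $\chi^2$ type, similar to the second moment in Section 3.4. These works concern a perfect shuffler. Our contribution is the dependence on the shuffler's leakage.

**Amplification by an imperfect shuffle.** DO shufflers were constructed by Gordon et al. [12] and Bünz et al. [5]. The closest results to ours are the additive bounds of Zhou and Shi [20] and Zhou et al. [21]. Advanced composition for differential obliviousness is studied in [22]. Ghazi et al. [11] consider shufflers that apply a nearly uniform permutation, and obtain an additive amplification bound from [20]. Balle et al. [2] prove amplification for the alternating shuffler, which is not DO. Our lower bounds are worst-case statements about Definition 5, and a particular construction may leak less.

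**Chained randomizers.** The formula for $a\star b$ appears in the work of Naor and Vexler [14] and Erlingsson et al. [7] on applying one LDP randomizer to the output of another. A DO shuffler is not an LDP randomizer, since it publishes every message exactly. Theorems 1 and 2 show that its worst-case effect on LDP reports nevertheless converges to that of one, and they give the rate of convergence.

## 6 Conclusion

For fixed $\epsilon_0,\epsilon_1>0$ and $\delta,\delta_1$ as in Theorem 2, the worst-case privacy loss of an LDP randomizer followed by a DO shuffler converges to $\epsilon_0\star\epsilon_1$, and we have found the exact second-order term. In the semi-honest model, a public mask removes this limiting loss for every DO shuffler. What remains is a factor of order $e^{\epsilon_1/2}$ on the perfect-shuffle bound.

Our mask uses a number of public random bits that is at least linear in $n$. It is open whether a short seed suffices for efficient shufflers. It would also be useful to know which additional setup assumptions remove the additive loss against malicious adversaries.

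## A Preliminaries on Local Privacy and Probability

**Definition 15** (LDP randomizer)**.** *A randomizer $\mathcal R$ is $\epsilon_0$-LDP if $\Pr[\mathcal R(x)=y]\le e^{\epsilon_0}\Pr[\mathcal R(x')=y]$ for all $x,x',y$. Binary randomized response is the $\epsilon_0$-LDP randomizer that flips its input bit with probability $1/(e^{\epsilon_0}+1)$.*

Suppose two distributions satisfy the $(\epsilon,\delta)$-DP inequality in both directions. Adding the inequalities for an event and for its complement shows that their total variation distance is at most $(e^\epsilon-1+2\delta)/(e^\epsilon+1)\le\epsilon/2+\delta$.

Write $\mathrm{KL}(a\,\|\,q)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}$.

**Fact 16** (Binomial probabilities)**.** *For integers $0<k<c$ and $0<q<1$,*

$$\Pr[\mathrm{Bin}(c,q)=k]\ge\frac{e^{-c\,\mathrm{KL}(k/c\,\|\,q)}}{\sqrt{8k}},\qquad c\,\mathrm{KL}(k/c\,\|\,q)\le\frac{(k-cq)^2}{cq(1-q)}.$$

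The first inequality follows from [1, Lemma 4.7.1], and the second from $\ln z\le z-1$.

**Fact 17** (Bernstein's inequality)**.** *Let $U_i$ be independent centered random variables with $|U_i|\le b$ and $\sum_i\mathbb EU_i^2\le\Sigma$. For every $z>0$,*

$$\Pr\Big[\sum_iU_i\ge z\Big]\le\exp\left(-\frac{z^2}{2(\Sigma+bz/3)}\right).$$
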